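# A sharp criterion for reward improvement in guided diffusion samplers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiao, Chen and Li (2025) proved that guiding a diffusion model with the difference between the reward-reweighted and original scores increases the expected reward, for any data distribution. Their proof applies to one sampler, the reverse SDE. We determine how far the conclusion extends across samplers of stochasticity $\eta\ge0$, where $\eta=0$ is the probability flow ODE and $\eta=1$ is the reverse SDE. A sequence of guidance weights improves the reward for all data, rewards and switching times if and only if no weight exceeds a later one by more than the factor $\big(\frac{1+\eta}{1-\eta}\big)^2$. Beyond this threshold, guidance with exact scores can shrink the expected reward by an arbitrarily large factor. We also obtain the sharp criterion for time-varying stochasticity, and an exact formula for the gain that allows state-dependent and inexact guidance. The same criterion decides when classifier-free guidance reduces the expected reciprocal of the classifier probability.

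## 1 Introduction

A diffusion model turns noise into data by following the score functions of noisy versions of the data distribution (Ho et al., 2020; Song et al., 2021). One set of scores supports many samplers. Informally, their updates read
$$
\text{increment}=\tfrac{1+\eta^2}{2}\,(\text{score}+\text{guidance})+\eta\cdot\text{noise}.
$$
The choices $\eta=0$ and $\eta=1$ give the continuous-time limits of DDIM and DDPM, and $\eta>1$ adds Langevin correction. Without guidance, all these samplers have the same marginals. With guidance they do not (Bradley and Nakkiran, 2024), so a guarantee for one need not transfer to another.

### 1.1 Guided generation and its guarantees

**Reward improvement for the reverse SDE.** Given a positive reward $r$, Jiao, Chen and Li (2025) take the guidance to be $w$ times the difference between the scores of the $r$-reweighted and original distributions. For $\eta=1$, their Theorem 1 writes the gain in expected reward as the integral of a nonnegative quantity. Its counterpart for costs shows that classifier-free guidance (CFG; Ho and Salimans, 2021) lowers the expected reciprocal of the classifier probability, as first found by Li and Jiao (2025). Takakura et al. (2026) extended the identity to general guidance fields and nonlinear objectives, with the same base sampler.

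**Other samplers and schedules.** These arguments use the fact that the posterior mean of the reward is a martingale along the unguided sampler. This fails in general when $\eta\neq1$. In practice, deterministic and weakly stochastic samplers are common (Karras et al., 2022), and the weight often changes over time. It may be increased gradually (Wang et al., 2024) or switched off before the end (Kynkäänniemi et al., 2024). We ask which combinations of sampler and schedule keep the guarantee.

### 1.2 Main contributions

Suppose the sampler runs in $n$ stages, with stochasticity $\eta_j\geq 0$ and weight $w_j\ge0$ in stage $j$. Put $\kappa_j=2\eta_j/(1+\eta_j^2)\in[0,1]$. Our criterion is
$$
(1-\kappa_j)\,w_i\le(1+\kappa_i)\,w_j\qquad\text{for all }i<j. \tag{1}
$$

- *Sufficiency.* Under (1), the expected reward does not decrease, for any data distribution and any switching times. We give an exact formula for the gain, which includes the identity of Jiao, Chen and Li as a special case.
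- *Necessity.* If (1) fails, the worst-case ratio of guided to unguided reward is zero. The counterexamples have smooth densities, bounded rewards, isotropic noise and exact scores.
- *Inexact guidance.* The guarantee survives a pointwise relative error of $2\eta/(1+\eta^2)$ in the guidance field. For $\eta\ne1$, it survives no larger error.

For constant $\eta$, condition (1) says that $w_i\le K(\eta)w_j$ for $i<j$, where
$$
K(\eta)=\Big(\frac{1+\eta}{1-\eta}\Big)^2.
$$
Thus the ODE requires nondecreasing weights, while $\eta=1/2$ and $\eta=2$ tolerate a ninefold drop. Only the reverse SDE imposes no restriction.

### 1.3 Organization

Section 2 fixes the setting. Section 3 states the results and applies them to CFG and reward-guided sampling. Section 4 discusses further related work. Section 5 gives the proofs, with technical parts in the appendices, and Section 6 concludes.

## 2 Background

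Throughout, $|\cdot|$ is the Euclidean norm, $\langle y\rangle=(1+|y|^2)^{1/2}$, and $Z$ is a standard Gaussian vector. The constant $C$ may change between lines and may depend on the problem instance.

### 2.1 Diffusion models

**Forward process.** Let $X_0\sim p_{\mathsf{data}}$ on $\mathbb R^d$. Jiao, Chen and Li work with the laws of $\sqrt t X_0+\sqrt{1-t}\,Z$. We sample over $t_0\le t\le1-\delta$ with $t_0,\delta>0$, divide the state by $\sqrt t$, and use the time $s=1/t_0-1/t$. Then $s\in[0,T]$, and the noise variance is $\tau_0-s$, where $\tau_0=(1-t_0)/t_0>T$. This change of variables does not affect guidance weights or rewards. Let $p_s$ be the density of $X_0+\sqrt{\tau_0-s}\,Z$, so that $\partial_sp_s=-\frac12\Delta p_s$.

**Backward processes.** For $\eta\ge0$, write
$$
c_\eta=\frac{1+\eta^2}{2},\qquad \kappa=\frac{2\eta}{1+\eta^2}.
$$
The sampler with stochasticity $\eta$ and guidance field $G$ is
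$$
\mathrm dY_s=c_\eta\big(\nabla\log p_s+G_s\big)(Y_s)\,\mathrm ds+\eta\,\mathrm dB_s,\qquad Y_0\sim p_0. \tag{2}
$$
If $G=0$, then $Y_s\sim p_s$ for every $\eta$.

We allow *switching times* $0=s_0<s_1<\dots<s_n=T$. On stage $j$, the interval $[s_{j-1},s_j]$, the stochasticity is a constant $\eta_j$. We assume that on each stage $G$ is smooth, with $|G_s(y)|\le C\langle y\rangle$ and $|\operatorname{div}G_s(y)|\le C\langle y\rangle^2$.

### 2.2 Reward guidance

Let $r>0$ satisfy
$$
\mathbb E\big[r(X_0)(1+|X_0|^2)\big]<\infty, \tag{3}
$$
and put $\bar r=\mathbb E[r(X_0)]$. Let $\rho_s$ be the reweighted law $r\,p_{\mathsf{data}}/\bar r$ convolved with $\mathcal N(0,(\tau_0-s)I)$. The posterior mean of the reward and the score difference are
$$
r_s=\bar r\,\frac{\rho_s}{p_s},\qquad g_s=\nabla\log r_s=\nabla\log\rho_s-\nabla\log p_s .
$$
A *schedule* is a list $(\eta_j,w_j)_{j\le n}$ of pairs of nonnegative numbers. It prescribes $G=w_jg$ on stage $j$. This field meets the growth conditions above by Lemma 2.

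Let $q_s$ be the density of $Y_s$, and put $u_s=q_s/p_s$. Following Jiao, Chen and Li, we score the early-stopped output by $r_T$. The ratio of guided to unguided reward is
$$
\mathcal R=\frac{\mathbb E[r_T(Y_T)]}{\bar r}=\int u_T\,\rho_T . \tag{4}
$$

## 3 Main results

### 3.1 A criterion for reward improvement

#### 3.1.1 Intuition: replacing the reward by a power mean

By (4), the reward ratio is the mean of $u$ under $\rho$. For $\eta\ne1$, the time derivative of this mean contains a term $(1-\eta^2)\langle g,\nabla\log u\rangle$ of unknown sign. We therefore track other power means of $u$. For $a\in\mathbb R$, define
$$
\varphi_a(u)=\int_1^uv^{a-1}\,\mathrm dv,\qquad \mathcal F_a(s)=\int\varphi_a(u_s)\,\rho_s .
$$
So $\varphi_a(u)=(u^a-1)/a$ for $a\neq0$, and $\varphi_0=\log$. The function $\varphi_a(u)$ is nondecreasing in $a$. Also $\mathcal F_a(0)=0$ and $\mathcal F_1(T)=\mathcal R-1$.

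With $\theta=1-a$ and $\ell=\nabla\log u$, set
$$
\mathcal Q_\theta=\eta^2\theta|\ell|^2+(1-\eta^2)\langle g,\ell\rangle+(1+\eta^2)\langle G,g-\theta\ell\rangle . \tag{5}
$$

**Lemma 1.** *Let $a=1-\theta$, and suppose that $\mathcal Q_\theta$ does not change sign on $[s_{j-1},s_j]\times\mathbb R^d$. Then*
$$
\mathcal F_a(s_j)=\mathcal F_a(s_{j-1})+\frac12\int_{s_{j-1}}^{s_j}\!\!\int\rho_s\,u_s^a\,\mathcal Q_\theta\,\mathrm dy\,\mathrm ds,
$$
*provided the right-hand side is not of the form $\infty-\infty$. This also holds if $Y_0$ has any smooth density $q_0$ with $|\log q_0|\le C\langle y\rangle^2$.*

The sign of $\mathcal Q_\theta$ can be fixed without knowing $\ell$. Substituting $z=g-\theta\ell$ in (5) gives
$$
\theta\mathcal Q_\theta=|g|^2+\eta^2|z|^2+(1+\eta^2)\langle\theta G-g,z\rangle . \tag{6}
$$
Hence
$$
|\theta G-g|\le\kappa|g|\quad\Longrightarrow\quad\theta\mathcal Q_\theta\ge(|g|-\eta|z|)^2\ge0 . \tag{7}
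$$
Each positive weight therefore admits an interval of exponents $a<1$ for which $\mathcal F_a$ increases. Between stages, raising the exponent can only increase $\mathcal F_a$. Condition (1) says that these intervals contain a nondecreasing sequence of exponents.

#### 3.1.2 Theoretical guarantees

Our main theorem shows that this argument loses nothing.

**Theorem 1.** *Fix $0<T<\tau_0$ and a schedule $(\eta_j,w_j)_{j\le n}$.*

*(a) If (1) holds, then $\mathcal R\ge1$ for all switching times, all dimensions, and all $p_{\mathsf{data}}$ and $r$ satisfying (3).*

*(b) If (1) fails, there are switching times with the following property. For every $\varepsilon>0$, there exist a dimension $d$, a smooth positive density $p_{\mathsf{data}}$ with Gaussian tails, and a smooth bounded reward $r\ge1$ such that $\mathcal R<\varepsilon$.*

*(c) If $(1-\kappa_{j+1})w_j>2w_{j+1}$ for some $j$, then every choice of switching times has the property in (b).*

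The infimum of $\mathcal R$ over data, rewards and switching times is therefore $1$ under (1), and $0$ otherwise.

Part (a) follows from an exact formula, which does not require $G$ to be parallel to $g$.

**Theorem 2.** *Suppose there are numbers $\theta_1\ge\dots\ge\theta_n\ge0$ such that each stage $j$ satisfies one of the following:*

- *$\theta_j>0$, and $|\theta_jG-g|\le\kappa_j|g|$ throughout the stage;*
- *$\theta_j=0$, $\eta_j=1$, and $\langle G,g\rangle\ge0$ throughout the stage.*

*Put $a_j=1-\theta_j$ and $a_{n+1}=1$. Then*
$$
\begin{aligned}
\mathbb E[r_T(Y_T)]-\bar r={}&\frac12\sum_{j=1}^n\int_{s_{j-1}}^{s_j}\mathbb E\Big[\big(r_s\,u_s^{-\theta_j}\mathcal Q_{\theta_j}\big)(Y_s)\Big]\mathrm ds\\
&+\bar r\sum_{j=1}^n\int\big(\varphi_{a_{j+1}}-\varphi_{a_j}\big)(u_{s_j})\,\rho_{s_j},
\end{aligned}\tag{8}
$$
*and every integrand on the right is nonnegative. Both sides may equal $+\infty$.*

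Take $n=1$, $\eta=1$, $\theta=0$ and $G=wg$. Then $\mathcal Q_0=2w|g|^2$, and the right-hand side of (8) becomes $w\int_0^T\mathbb E[(r_s|g_s|^2)(Y_s)]\,\mathrm ds$. This is the identity of Jiao, Chen and Li (2025, Theorem 1) in our coordinates.

**Remark 1.** Jiao, Chen and Li condition on the starting point, whereas we average over it. For any initial density allowed in Lemma 1, such as a Gaussian, the proof of Theorem 2 gives $\mathcal R\ge1+\mathcal F_{a_1}(0)$. The second moment in (3) is used only when some $\theta_j$ equals $1$. In all other cases $\bar r<\infty$ suffices, as in their theorem.

#### 3.1.3 Cost reduction

To reduce a positive cost $J$ with $\mathbb E[J(X_0)]<\infty$, define $\rho_s$, $g_s$ and $\mathcal R$ with $J$ in place of $r$, and run (2) with $-G$ in place of $G$.

**Theorem 3.** *In this setting, $\mathcal R\le1$ under the hypothesis of Theorem 2, and under (1) when $G$ is given by a schedule. In the situations of Theorem 1(b) and (c), for the same switching times, $\mathcal R$ can be made arbitrarily large with a smooth bounded cost $J\ge1$.*

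### 3.2 Consequences for specific models

#### 3.2.1 Classifier-free guidance

Fix a class $c$ with $p(c)>0$. Let $p_s$ be the noisy class-conditional density and $\rho_s$ the noisy unconditional density. By Bayes' rule, $\rho_s/p_s=p(c)/p_s(c\mid\cdot)$, where $p_s(c\mid\cdot)$ is the classifier probability at time $s$. The field $-wg$ then gives CFG with scale $1+w$.

**Corollary 1.** *Run CFG with scale $1+w_j$ and stochasticity $\eta_j$ on stage $j$. The inequality*
$$
\mathbb E\Big[\frac1{p_T(c\mid Y_T)}\Big]\le\frac1{p(c)}
$$
*holds for all labeled data distributions and all switching times if and only if (1) holds. Its right-hand side is the value without guidance.*

*Proof.* The proof of the first part of Theorem 3 uses only that $p_s$ and $\rho_s$ are Gaussian smoothings of two probability laws. This gives sufficiency. For necessity, take a counterexample $(p_{\mathsf{data}},J)$ from Theorem 3. Let the unconditional law be proportional to $Jp_{\mathsf{data}}$, and let $p(c\mid x)=1/J(x)\le1$. The conditional law is then $p_{\mathsf{data}}$. ∎

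#### 3.2.2 Reward-guided diffusion models

**Corollary 2.** *Let $\eta$ be constant and $w>0$.*

1. *(Constant weight.) If $G=wg$, then $\mathcal R>1$ unless $r(X_0)$ is almost surely constant.*
2. *(Adaptive or coordinatewise weights.) Let $G=W_s(y)g$, where $W_s(y)$ is a symmetric matrix with spectrum in $[w_-,w_+]\subset(0,\infty)$. Then $\mathcal R\ge1$ is guaranteed if and only if $w_+/w_-\le K(\eta)$.*
3. *(Inexact guidance.) For $0\le e\le1$, the bound $|G-wg|\le e\,|wg|$ guarantees $\mathcal R\ge1$ if and only if $e\le\kappa$.*
4. *(Guidance intervals.) Apply the weight $w$ on a given time interval that ends before $T$, and no guidance elsewhere. Then $\mathcal R\ge1$ is guaranteed if and only if $\eta=1$.*

*Proof.* For item 1, take $\theta=1/w$. Then (6) gives $\mathcal Q_\theta\ge w|g|^2$. If $g_s\equiv0$, then $\rho_s=p_s$, which forces $r(X_0)$ to be constant.

For sufficiency in items 2 and 3, apply Theorem 2 with $\theta=2/(w_-+w_+)$ and $\theta=1/w$, respectively. For necessity, apply Theorem 1(b) to the weights $(w_+,w_-)$ and $((1+e)w,(1-e)w)$.

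Item 4 follows from Theorem 1(a) and (c). ∎

## 4 Other related work

Wu et al. (2024) proved that guidance raises classifier confidence for both DDIM and DDPM on Gaussian mixtures, under conditions on the centers. Chidambaram et al. (2024) and Cao et al. (2026) studied where guided samples land relative to the support of the class. Chen et al. (2026) optimize the schedule for a given model, while we ask which schedules work for every model.

Several works describe the guided law for general data. Skreta et al. (2025) derived Feynman–Kac equations for geometric averages of diffusion marginals. The first step in our proof of Lemma 1 is a calculation of this type, applied to three densities, one of which is the sampler's own. Jiang and Ma (2026) gave a path-integral formula for the guided ODE. When the two initial marginals coincide, the constant-weight ODE case of our result can be deduced from their formula. Metzer et al. (2026) relate the guidance energy to Rényi divergences and compute the alignment gain and path cost of the stochastic sampler.

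The closest method is the regularized variant of Takakura et al. (2026). It pairs additional Langevin noise with the gradient of the value function, and increases the value minus a KL penalty. Differentiating a power mean while changing its exponent is an idea from hypercontractivity (Gross, 1975); see also Vempala and Wibisono (2019). The factor $1/\kappa^2$ is familiar from likelihood bounds for this family of samplers (Huang et al., 2021). To our knowledge, neither the sufficiency nor the necessity of (1) appears in this literature.

## 5 Analysis

### 5.1 Preliminaries

The next two lemmas justify integration by parts for arbitrary data. They are proved in Appendix A.

**Lemma 2.** *On each stage, $p$, $\rho$ and $q$ are smooth and positive, and their logarithms are bounded in absolute value by $C\langle y\rangle^2$. For $f\in\{p_s,\rho_s\}$, one also has $|\nabla\log f|\le C\langle y\rangle$ and $\|\nabla^2\log f\|\le C\langle y\rangle^2$.*

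**Lemma 3.** *Let $\Phi$ and $b$ be smooth on $[s',s'']\times\mathbb R^d$, with $0<\Phi\le e^{C\langle y\rangle^2}$ and $|b|\le C\langle y\rangle$. Suppose that*
$$
\partial_s\Phi=\tfrac{\eta^2}2\Delta\Phi-\operatorname{div}(b\Phi)+\mathcal S,
$$
*where $\mathcal S=\mathcal S_+-\mathcal S_-$ does not change sign. Then, in $[0,\infty]$,*
$$
\int\Phi_{s''}+\iint\mathcal S_-=\int\Phi_{s'}+\iint\mathcal S_+ .
$$

### 5.2 Proof of Lemma 1

**Step 1: an equation for $\rho u^a$.** Each of $f=\rho,q,p$ solves $\partial_sf=\frac{\eta^2}2\Delta f-\operatorname{div}(b_ff)$, with
$$
b_\rho=c_\eta(\nabla\log p+g),\qquad b_q=c_\eta(\nabla\log p+G),\qquad b_p=c_\eta\nabla\log p .
$$
Equivalently,
$$
\partial_s\log f=\tfrac{\eta^2}2\big(\Delta\log f+|\nabla\log f|^2\big)-\operatorname{div}b_f-\langle b_f,\nabla\log f\rangle .
$$
Let $\Phi=\rho\,q^ap^{-a}$ and $b=b_\rho+ab_q-ab_p$. Add the three equations with weights $1,a,-a$, and compare the result with the same equation written for $(\Phi,b)$. The linear terms agree. In the quadratic terms $\nabla\log p$ cancels, because the weights sum to one. What remains is
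$$
\tfrac{\eta^2}2\big(|g|^2+a|\ell|^2-|g+a\ell|^2\big)-c_\eta\big(|g|^2+a\langle G,\ell\rangle-\langle g+aG,g+a\ell\rangle\big)=\tfrac a2\mathcal Q_\theta .
$$
Therefore
$$
\partial_s\Phi=\tfrac{\eta^2}2\Delta\Phi-\operatorname{div}(b\Phi)+\tfrac a2\Phi\,\mathcal Q_\theta . \tag{9}
$$

**Step 2: the case $a\ne0$.** By Lemma 2, Lemma 3 applies to (9). The claim follows because $\mathcal F_a=(\int\Phi-1)/a$.

**Step 3: the case $a=0$.** Differentiate (9) in $a$ at $a=0$. The function $\Psi=\rho\log u$ satisfies
$$
\partial_s\Psi=\tfrac{\eta^2}2\Delta\Psi-\operatorname{div}(b_\rho\Psi+c_\eta\rho\,G)+\tfrac12\rho\,\mathcal Q_1 .
$$
Integrate against $\chi(y/R)$, where $\chi$ is a smooth, radially decreasing cutoff equal to one on the unit ball. By Lemma 2, $|\Psi|\le C\rho\langle y\rangle^2$. The terms containing derivatives of the cutoff are thus at most $C\iint_{|y|\ge R}\rho\langle y\rangle^2$, which tends to zero by (3). Let $R\to\infty$, using dominated convergence for $\Psi$ and monotone convergence for the source term. ∎

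### 5.3 Proof of the positive results

**Theorem 2.** We have $\mathcal Q_{\theta_j}\ge0$ on stage $j$. This follows from (7) if $\theta_j>0$, and from $\mathcal Q_0=2\langle G,g\rangle$ otherwise.

Start from $\mathcal F_{a_1}(0)=0$. Apply Lemma 1 on stage $j$, and then raise the exponent from $a_j$ to $a_{j+1}$ at time $s_j$. Each operation adds a nonnegative term, so $\infty-\infty$ never occurs. The final value is $\mathcal F_1(T)=\mathcal R-1$. Multiplying by $\bar r$ and using $\bar r\rho_s u_s^{a}=q_s\,r_s\,u_s^{-\theta}$ gives (8). ∎

**Theorem 1(a).** Initial stages with zero weight leave $q_s=p_s$. We may discard them and assume $w_1>0$. Set
$$
\theta_j=\min_{i\le j,\ w_i>0}\frac{1+\kappa_i}{w_i}.
$$
This sequence is positive and nonincreasing, and $\theta_jw_j\le1+\kappa_j$. Condition (1) gives $\theta_jw_j\ge1-\kappa_j$. Hence Theorem 2 applies. ∎

**First part of Theorem 3.** For the field $-G$, use the parameters $-\theta_j$, that is, the exponents $1+\theta_j$. By (7), or directly if $\theta_j=0$, we have $\mathcal Q_{-\theta_j}\le0$. The exponents are nonincreasing and at least one. So each stage and each change of exponent adds a nonpositive term, and $\mathcal R-1\le0$. ∎

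### 5.4 Proof of the negative results

We first find a counterexample in a linear model with anisotropic noise. We then simulate that model with isotropic noise in a higher dimension.

A *covariance path* is a continuous, piecewise smooth family of matrices $\Sigma_s\succ0$ with $N_s=-\dot\Sigma_s\succeq0$. Write $P_s=\Sigma_s^{-1}$. For a fixed vector $m$, consider
$$
\dot\mu_s=c_\eta N_sP_s\,(wm-\mu_s), \tag{10}
$$
where $(\eta,w)$ is the setting in force at time $s$. The *response* is $\Gamma=\langle m,P\mu\rangle$ at the final time, starting from $\mu_0=0$. Equation (10) is invariant under reparametrization of time.

**Lemma 4.** *Fix a schedule and switching times. Suppose $\Gamma<0$ for some $m\in\mathbb R^L$ and some path of the form*
$$
\Sigma_s=\Sigma_\star+D_s,\qquad D_s=\operatorname{diag}\big(d_le^{-k_ls}\big)_{l\le L},\qquad\Sigma_\star\succ0,\quad d_l,k_l>0. \tag{11}
$$
*Then there exist $d$, a smooth positive density on $\mathbb R^d$ with Gaussian tails, and a smooth reward $r:\mathbb R^d\to[1,3]$ such that $\mathcal R<1$ for $G=wg$ and $\mathcal R>1$ for $G=-wg$.*

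The proof is in Appendix B. It remains to construct a path of the form (11) with negative response.

**Step 1: a half-turn in the plane.** Fix $(\eta,w)$, a nonzero $m\in\mathbb R^2$ and an initial matrix $\Sigma_0\succ0$. Put $\lambda=(1-\kappa)/(1+\kappa)$. We claim that there is a smooth covariance path of finite length, with $N\succ0$, along which (10) maps
$$
\mu=\omega m\quad\longmapsto\quad\mu=\big(w-\lambda'(\omega-w)\big)m\qquad\text{for all }\omega\in\mathbb R, \tag{12}
$$
where the real number $\lambda'$ is as close to $\lambda$ as we wish.

Given symmetric matrices $A_s\succ0$, solve $\dot F=-FA$ with $F_0=\Sigma_0^{1/2}$, and let $\Sigma=FF^\top$. Then $N=2FAF^\top\succ0$ and $NP=2FAF^{-1}$. Put $f=F^{-1}m$. The solution of (10) is $\mu=wm+(\omega-w)F\zeta$, where
$$
\dot f=Af,\qquad\dot\zeta=-\eta^2A\zeta,\qquad\zeta_0=f_0 .
$$
We must choose $A$ so that eventually $\zeta=-\lambda'f$.

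If $\eta=1$, then $\lambda=0$, and it suffices to use $A=I$ for a long time.

If $\eta\neq1$, identify $\mathbb R^2$ with $\mathbb C$ and take $Az=z+\beta\bar z$. This map is symmetric, with eigenvalues $1\pm|\beta|$. Writing $\alpha=\arg(\zeta/f)$, we obtain
$$
\frac{\mathrm d}{\mathrm ds}\log\frac\zeta f=-(1+\eta^2)-\beta\,\frac{\bar f}f\,\big(1+\eta^2e^{-2\mathrm i\alpha}\big).
$$
Fix $0<\epsilon<1-\kappa^2$. Put $\sigma=(\kappa^2\sin^2\alpha+\epsilon)^{1/2}$ and $\gamma=(1-\sigma^2)^{1/2}$, and use the feedback rule
$$
\beta=-\frac f{\bar f}\cdot\frac{(1+\eta^2)\,\gamma\,(\gamma+\mathrm i\sigma)}{1+\eta^2e^{-2\mathrm i\alpha}} .
$$
Since $|1+\eta^2e^{-2\mathrm i\alpha}|=(1+\eta^2)(1-\kappa^2\sin^2\alpha)^{1/2}$, we have $|\beta|<1$. So $A$ is positive definite and bounded, and $f$ and $\zeta$ neither vanish nor blow up. The rule gives
$$
\frac{\mathrm d}{\mathrm ds}\log\frac\zeta f=(1+\eta^2)\,\sigma\,(-\sigma+\mathrm i\gamma).
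$$
Thus $\alpha$ increases at a rate bounded away from zero, and reaches $\pi$ in finite time. At that time $\zeta=-\lambda'f$, where
$$
-\log\lambda'=\int_0^\pi\frac\sigma\gamma\,\mathrm d\alpha\ \xrightarrow[\epsilon\to0]{}\ \int_0^\pi\frac{\kappa\sin\alpha}{\sqrt{1-\kappa^2\sin^2\alpha}}\,\mathrm d\alpha=\log\frac{1+\kappa}{1-\kappa}.
$$
This proves the claim.

**Step 2: two half-turns.** Suppose (1) fails for the pair $i<j$. Starting from $\mu=0$, apply (12) with the setting of stage $i$ and then with that of stage $j$. Write $\lambda_i,\lambda_j$ for the corresponding values of $\lambda$. The result is $\mu=\omega m$, with $\omega$ arbitrarily close to
$$
(1+\lambda_j)w_j-\lambda_j(1+\lambda_i)w_i=\frac2{1+\kappa_j}\Big(w_j-\frac{1-\kappa_j}{1+\kappa_i}\,w_i\Big)<0 .
$$
Hence this planar path has negative response.

**Step 3: rank-one pieces.** Divide both half-turns into intervals of length at most $h$. On each interval, write $\int N$ as a sum of two positive semidefinite rank-one matrices, and subtract them from $\Sigma$ one after the other. This preserves $\Sigma$ at the division points. It changes the solution map of (10) by $O(h^2)$ per interval, so the response stays negative for small $h$.

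We obtain a matrix $\bar\Sigma\succ0$, vectors $v_1,\dots,v_L$ spanning $\mathbb R^2$, and a path
$$
\Sigma_s=\bar\Sigma+\sum_{l=1}^L\pi_l(s)\,v_lv_l^\top \tag{13}
$$
in which $\pi_1,\dots,\pi_L$ fall from $1$ to $0$ one at a time. The first $L_1$ pieces use setting $i$, and the rest use setting $j$.

**Step 4: exponential clocks.** For large $R$, let $b_0=0$ and
$$
b_l=R^{2(l-L-1)},\qquad k_l=R/b_l,\qquad\pi_l(s)=e^{-k_ls}\qquad(1\le l\le L).
$$
Then $b_L<T$. The variation of $\pi_l$ on $[0,\infty)\setminus[b_{l-1},b_l]$ is at most $1/R+e^{-R}$. Use setting $i$ up to time $b_{L_1}$ and setting $j$ afterwards.

We have $P_s\preceq\bar\Sigma^{-1}$. Hence the coefficient $NP$ is bounded in $L^1([0,T])$, and it is within $O(1/R)$ in $L^1$ of the coefficient of a reparametrization of the path in Step 3. By Grönwall's inequality, the response is negative for large $R$.

Fix such an $R$. The response is continuous in the switching times. We can therefore insert the remaining stages, in their order and with small positive lengths, and keep $\Gamma<0$.

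**Step 5: prescribed switching times.** Now assume the hypothesis of Theorem 1(c). One half-turn with setting $j+1$ takes $\mu=w_jm$ arbitrarily close to
$$
\frac{2w_{j+1}-(1-\kappa_{j+1})w_j}{1+\kappa_{j+1}}\,m,
$$
which is a negative multiple of $m$. Apply Steps 3 and 4 to this half-turn, but with $\pi_l(s)=e^{-k_l(s-s_j)}$ on all of $[0,T]$. Since $b_L\to0$, the stages after $j+1$ contribute $o(1)$ as $R\to\infty$. It remains to show that $\mu_{s_j}\to w_jm$.

Write $|y|_s^2=\langle y,P_sy\rangle$ and $e=\mu-wm$. Since $\dot P=PNP$, within each stage
$$
\frac{\mathrm d}{\mathrm ds}|e|_s^2=-\eta^2\langle Pe,NPe\rangle\le0 .
$$
With $w_0=0$, it follows that
$$
|\mu_{s_j}-w_jm|_{s_j}\le\sum_{i\le j}|w_i-w_{i-1}|\,|m|_{s_{i-1}} .
$$
For $i\le j$ we have $P_{s_{i-1}}\to0$, because $s_{i-1}<s_j$, every $k_l$ tends to infinity, and the $v_l$ span the plane. The matrix $P_{s_j}$ does not depend on $R$. So $\mu_{s_j}\to w_jm$, and $\Gamma<0$ for large $R$.

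**Step 6: diagonal noise.** In either case, let $V=[v_1\cdots v_L]$ and $D_s=\operatorname{diag}(\pi_l(s))$. Define $\Sigma_\star^{-1}=V^\top\bar\Sigma^{-1}V+\epsilon I$, and choose $m'\in\mathbb R^L$ with $Vm'=m$. As $\epsilon\to0$, uniformly on $[0,T]$,
$$
(\Sigma_\star+D_s)^{-1}=(I+\Sigma_\star^{-1}D_s)^{-1}\Sigma_\star^{-1}\ \longrightarrow\ V^\top(\bar\Sigma+VD_sV^\top)^{-1}V .
$$
In the limit, $V$ maps the solution of (10) for $(\Sigma_\star+D_s,m')$ to the solution for the planar path (13), and the two responses agree. For small $\epsilon$, the hypothesis of Lemma 4 therefore holds.

**Step 7: amplification.** Lemma 4 gives an instance with $\mathcal R<1$ for $G=wg$ and $\mathcal R>1$ for $G=-wg$. Take $k$ independent copies of the data, and multiply their rewards. The sampler splits into $k$ independent copies, so the ratio becomes $\mathcal R^k$. Letting $k\to\infty$ proves Theorem 1(b), Theorem 1(c) and the second part of Theorem 3. ∎

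## 6 Conclusion

The reward improvement theorem of Jiao, Chen and Li extends to every level of stochasticity under condition (1), and the condition cannot be weakened. The reverse SDE is the only sampler in the family for which every nonnegative sequence of weights is safe.

Our results concern continuous time and an exact base score. The counterexamples are high-dimensional worst cases, so they do not contradict the empirical success of guidance intervals.

One question left open is the exact threshold when the switching times are prescribed. The construction for Theorem 1(b) switches soon after guidance begins. For a single drop at a prescribed time and constant $\eta$, parts (a) and (c) place the critical drop factor between $K(\eta)$ and $K(\eta)+1$.

## Appendix A. Proofs of the preliminary lemmas

### A.1 Proof of Lemma 2

**The densities $p$ and $\rho$.** These bounds are essentially in Jiao, Chen and Li (2025, Appendix C.2); we include a short proof. Put $\tau=\tau_0-s$, and choose $R$ with $\mathbb P(|X_0|\le R)\ge1/2$. Then
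$$
\tfrac12e^{-(|y|+R)^2/(2\tau)}\le(2\pi\tau)^{d/2}p_s(y)\le1 .
$$
Under the posterior law of $X_0$ given $y$, the mean of $e^{|y-X_0|^2/(2\tau)}$ equals $1/((2\pi\tau)^{d/2}p_s(y))$. Jensen's inequality gives
$$
\mathbb E\big[|y-X_0|^2\mid y\big]\le(|y|+R)^2+2\tau\log2 .
$$
The claims follow from $\nabla\log p_s=\mathbb E[X_0-y\mid y]/\tau$ and $\nabla^2\log p_s=\operatorname{Cov}(X_0\mid y)/\tau^2-I/\tau$. The same argument applies to $\rho$.

**The density $q$.** We use induction over the stages. Suppose a stage begins at $s'$, and $q_{s'}$ is smooth with $|\log q_{s'}|\le C\langle y\rangle^2$. The drift $b$ of (2) is smooth, with $|b|\le C\langle y\rangle$ and $|\operatorname{div}b|\le C\langle y\rangle^2$. So the solution does not explode. Its density is smooth, by the smoothness of the flow if $\eta=0$ and by local parabolic regularity if $\eta>0$.

Let $\mathrm dZ_h=-b_{s-h}(Z_h)\,\mathrm dh+\eta\,\mathrm dB_h$ with $Z_0=y$. Then, for almost every $y$,
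$$
q_s(y)=\mathbb E\Big[q_{s'}(Z_{s-s'})\exp\Big(-\int_0^{s-s'}\operatorname{div}b_{s-h}(Z_h)\,\mathrm dh\Big)\Big]. \tag{14}
$$
For $\eta=0$, this is the change of variables formula. For $\eta>0$, apply Girsanov's theorem to both $Y$ and $Z$. It is valid for drifts of linear growth (Karatzas and Shreve, 1991, Corollary 3.5.16). The reference process $W=\eta B$, started from Lebesgue measure, is reversible. Time reversal turns $\int b\cdot\mathrm dW$ into the Itô integral of $-b$ along the reversed path, minus $\eta^2\int\operatorname{div}b$. This yields (14).

By Grönwall's inequality, the logarithm of the integrand in (14) is at most
$$
C\Big(\langle y\rangle^2+\eta^2\sup_{h\le s-s'}|B_h|^2\Big)
$$
in absolute value. Jensen's inequality gives the lower bound on $\log q$. The upper bound also follows if $\eta=0$, or if $s-s'\le h_0$ for a small constant $h_0>0$.

In the remaining case, rescale the backward parabolic cylinder of radius $\sqrt{h_0}/\langle y\rangle$ at $(s,y)$ to unit size. The rescaled Fokker–Planck equation has constant diffusion and uniformly bounded lower-order coefficients. For such equations, the value of a nonnegative solution at the top center of the cylinder is at most a constant times its average over the cylinder (Lieberman, 1996, Chapters VI–VII). Since $\int q=1$ at every time, we get $q_s(y)\le C\langle y\rangle^d$. ∎

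### A.2 Proof of Lemma 3

Let $\mathcal D=\partial_s+b\cdot\nabla+\frac{\eta^2}2\Delta$. For a $C^{1,2}$ function $\psi\ge0$ with compact support in $y$, integration by parts gives
$$
\int(\psi\Phi)_{s''}+\iint\psi\,\mathcal S_-=\int(\psi\Phi)_{s'}+\iint\psi\,\mathcal S_++\iint\Phi\,\mathcal D\psi . \tag{15}
$$

**The inequality "$\ge$".** For large $C'$, the function $\mathcal V=e^{-C's}\langle y\rangle^2$ satisfies $\mathcal D\mathcal V\le0$. Take $\psi=(1-\mathcal V/R)_+^3$. This is a convex decreasing function of $\mathcal V$, so $\mathcal D\psi\ge0$. As $R\to\infty$ we have $\psi\uparrow1$, and monotone convergence in (15) gives the inequality.

**The inequality "$\le$".** Let $C$ be the constant in the statement, and put $C'=(6+18\eta^2)C^2$. By subdividing the interval, we may assume $s''-s'\le C/C'$. The function
$$
\mathcal V=\exp\big(-(2C+C'(s-s'))\langle y\rangle^2\big)
$$
then satisfies $\mathcal D\mathcal V\le(-C'+6C^2+18\eta^2C^2)\langle y\rangle^2\mathcal V=0$.

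Take $\psi=R\mathcal V/(1+R\mathcal V)$. This is a concave increasing function of $\mathcal V$, so $\mathcal D\psi\le0$. For fixed $R$, the functions $\psi$, $\nabla\psi$ and $\mathcal D\psi$ are $O(\langle y\rangle^2e^{-2C\langle y\rangle^2})$. Hence (15) extends to this $\psi$ by inserting cutoffs, with monotone convergence for the source term. Letting $R\to\infty$ finishes the proof. ∎

## Appendix B. Proof of Lemma 4

Every step below applies equally with $-w$ in place of $w$.

**Step 1: a bounded reward in the anisotropic model.** Let $\xi\sim\nu$ on $\mathbb R^L$, with reward $\tilde r(\xi)\in[1,3]$. Let $\tilde p_s$ be the density of $\xi+D_s^{1/2}Z$, and let $\tilde r_s$ be the posterior mean of the reward. With $N_s=-\dot D_s$, consider
$$
\mathrm dU_s=c_\eta N_s\big(\nabla\log\tilde p_s+w\nabla\log\tilde r_s\big)(U_s)\,\mathrm ds+\eta N_s^{1/2}\mathrm dB_s,\qquad U_0\sim\tilde p_0 . \tag{16}
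$$
Let $U^0$ be the solution with $w=0$, the same start and the same noise. Then $U^0_s\sim\tilde p_s$.

Take $\nu=\mathcal N(0,\Sigma_\star)$ and $\tilde r(\xi)=2+\sin(\epsilon\langle\Sigma_\star^{-1}m,\xi\rangle)$. Given the observation $y$, the variable $\langle\Sigma_\star^{-1}m,\xi\rangle$ is Gaussian, with mean $\langle P_sm,y\rangle$ and a variance $\varsigma_s$ that does not depend on $y$. Hence
$$
\tilde r_s(y)=2+e^{-\epsilon^2\varsigma_s/2}\sin\big(\epsilon\langle P_sm,y\rangle\big).
$$
It follows that $\nabla\log\tilde r_s(y)=\frac\epsilon2\beta_\epsilon(s,y)P_sm$, where $|\beta_\epsilon|\le2$ and $\beta_\epsilon\to1$ locally uniformly as $\epsilon\to0$.

The difference $\mu^\epsilon=2(U-U^0)/\epsilon$ solves
$$
\dot\mu^\epsilon=c_\eta NP\big(w\beta_\epsilon(s,U_s)m-\mu^\epsilon\big).
$$
So $\mu^\epsilon$ is uniformly bounded and converges almost surely to the solution of (10). By dominated convergence,
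$$
\epsilon^{-2}\big(\mathbb E[\tilde r_T(U_T)]-\mathbb E[\tilde r(\xi)]\big)\longrightarrow\Gamma/2 .
$$
Replacing $w$ by $-w$ changes the sign of $\Gamma$. We may therefore fix $\epsilon$ so that
$$
\mathbb E[\tilde r_T(U_T)]<\mathbb E[\tilde r(\xi)], \tag{17}
$$
with the opposite strict inequality for $-w$.

Next, condition $\nu$ on a large ball. As the radius grows, the initial law converges in total variation. The drift and $\tilde r_T$ converge locally uniformly. The limiting drift is locally Lipschitz with linear growth, so Grönwall's inequality up to an exit time shows that $U_T$ converges in law. Since rewards stay in $[1,3]$, both strict inequalities survive. From now on $\nu$ is fixed and has compact support.

**Step 2: a periodic model with isotropic noise.** The heat flow damps $\cos(\sqrt k\,y)$ at rate $k/2$. We use this to produce the different rates in (11).

For $s\le\tau_0$, put $\vartheta_l(s)=\xi_l\,d_l^{-1/2}e^{k_ls/2}$, so that $\vartheta(s)=D_s^{-1/2}\xi$. For $y=(y_{li})\in\mathbb R^{L\times M}$, define
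$$
\Lambda_s(\xi,y)=\prod_{l\le L}\prod_{i\le M}\Big(1+\vartheta_l(s)\sqrt{2/M}\,\cos(\sqrt{k_l}\,y_{li})\Big).
$$
For large $M$, every factor lies in $[1/2,3/2]$. Moreover, $\partial_s\Lambda=-\frac12\Delta_y\Lambda$. Set
$$
\hat p_s=\int\Lambda_s\,\mathrm d\nu,\qquad\hat r_s=\frac1{\hat p_s}\int\tilde r\,\Lambda_s\,\mathrm d\nu\in[1,3].
$$
Let $\hat Y$ solve (2) with $\hat p$ in place of $p$ and $G=w\nabla\log\hat r$. Start it from the density $\hat p_0$ relative to the uniform law on a period cell. We claim that
$$
\mathbb E[\hat r_T(\hat Y_T)]\longrightarrow\mathbb E[\tilde r_T(U_T)]\qquad\text{as }M\to\infty. \tag{18}
$$

**Step 3: proof of (18).** Introduce
$$
S_l(y)=\sqrt{\frac2M}\sum_i\cos(\sqrt{k_l}\,y_{li}),\qquad E_l(y)=\frac1M\sum_i\cos(2\sqrt{k_l}\,y_{li}),
$$
and put $e_M(y)=M^{-1/2}+\sum_l|E_l(y)|\le L+1$. Direct differentiation gives
$$
\Delta S_l=-k_lS_l,\qquad|\nabla S_l|^2=k_l(1-E_l). \tag{19}
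$$
In this step, $O(\cdot)$ is uniform in $M$, $y$, $s$ and $\xi\in\operatorname{supp}\nu$. Taylor expansion yields
$$
\log\Lambda_s=\langle\vartheta,S\rangle-\tfrac12|\vartheta|^2+O(e_M),\qquad\partial_{li}\log\Lambda_s=\big(\vartheta_l+O(M^{-1/2})\big)\,\partial_{li}S_l .
$$
Up to a term free of $\xi$, the leading part of $\log\Lambda_s$ is the log-likelihood of the observation $D_s^{1/2}S$ in the model of Step 1. So posterior means of bounded functions of $\xi$ in the two models differ by $O(e_M)$.

In the model of Step 1, let $\psi^0(s,S)$ and $\psi^1(s,S)$ be the posterior means of $\vartheta(s)$ under the prior $\nu$ and under its reweighting by $\tilde r$. Put $\psi=(1-w)\psi^0+w\psi^1$. This function is bounded and Lipschitz in $S$, because $\nu$ has compact support. The drift of coordinate $(l,i)$ of $\hat Y$ is
$$
c_\eta\big(\psi_l(s,S)+O(e_M)\big)\,\partial_{li}S_l, \tag{20}
$$
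and
$$
\hat r_T(y)=\tilde r_T\big(D_T^{1/2}S(y)\big)+O(e_M(y)). \tag{21}
$$
By (19), (20) and Itô's formula, the process $S(\hat Y_s)$ satisfies
$$
\mathrm dS_l=k_l\Big(c_\eta\psi_l(s,S)-\tfrac{\eta^2}2S_l+O(e_M)\Big)\mathrm ds+\eta\sqrt{k_l(1-E_l)}\,\mathrm dW_l . \tag{22}
$$
The Brownian motions $W_l$ are independent, since they involve disjoint sets of coordinates.

By Tweedie's formula, the drift of $U_l$ in (16) is $c_\eta k_l\big((D_s^{1/2}\psi)_l-U_l\big)$. Hence $D_s^{-1/2}U_s$ solves (22) with $e_M$ and $E_l$ replaced by zero. Call this the limiting equation. It remains to control the error terms and the initial law.

By (20), each coordinate of $\hat Y$ has drift $O(M^{-1/2})$. Therefore
$$
E_l(\hat Y_s)=E_l\Big(\hat Y_0+\int_0^s\eta\,\mathrm dB\Big)+O(M^{-1/2}).
$$
Generate $\hat Y_0$ by drawing $\xi\sim\nu$ and then sampling from $\Lambda_0(\xi,\cdot)$. Given $\xi$, the coordinates of $\hat Y_0+\int_0^s\eta\,\mathrm dB$ are independent. The summands of $E_l$ have mean zero, because the factors of $\Lambda_0$ contain no second harmonic. Thus $\mathbb E[e_M(\hat Y_s)^2]=O(1/M)$.

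Grönwall's inequality now shows that $S(\hat Y_T)$ is within $O(M^{-1/2})$, in $L^2$, of the solution of the limiting equation started from $S(\hat Y_0)$. Given $\xi$, the central limit theorem gives $S(\hat Y_0)\Rightarrow\mathcal N(\vartheta(0),I)$. So $S(\hat Y_0)\Rightarrow D_0^{-1/2}U_0$, and consequently $S(\hat Y_T)\Rightarrow D_T^{-1/2}U_T$. Together with (21), this proves (18).

**Step 4: a probability density on $\mathbb R^d$.** By (17) and (18), we may fix $M$ so that $\mathbb E[\hat r_T(\hat Y_T)]<\mathbb E[\tilde r(\xi)]$, with the opposite inequality for $-w$. Let $d=LM$, and let $\phi_H$ be the density of $\mathcal N(0,HI_d)$. Define
$$
p_{\mathsf{data}}\propto\hat p_{\tau_0}\,\phi_H,\qquad r=\hat r_{\tau_0}.
$$
With $\tau=\tau_0-s$ and $\gamma=H/(H+\tau)$, completing the square gives
$$
p_s(y)\propto\phi_{H+\tau}(y)\,\hat p_{\tau_0-\gamma\tau}(\gamma y),\qquad r_s(y)=\hat r_{\tau_0-\gamma\tau}(\gamma y).
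$$
The functions $\log\hat p$ and $\log\hat r$ are smooth and periodic. As $H\to\infty$, the drift of (2) and the function $r_T$ therefore differ from their periodic counterparts by $O(\langle y\rangle/H)$. The periodic drift is bounded and Lipschitz. Since $\mathbb E|Y_0|=O(\sqrt H)$, we get $\sup_s\mathbb E|Y_s|=O(\sqrt H)$.

Couple $Y$ to the periodic sampler with the same start and the same noise. Grönwall's inequality gives
$$
\mathbb E[r_T(Y_T)]=\mathbb E[\hat v(Y_0)]+O(H^{-1/2}),\qquad\hat v(y)=\mathbb E\big[\hat r_T(\hat Y_T)\mid\hat Y_0=y\big].
$$
The function $\hat v$ is continuous and periodic. Modulo the periods, $\phi_H$ converges to the uniform law. So the laws of $X_0$ and $Y_0$, modulo the periods, converge to those with densities $\hat p_{\tau_0}$ and $\hat p_0$. Hence
$$
\mathbb E[r_T(Y_T)]\to\mathbb E[\hat r_T(\hat Y_T)],\qquad\bar r\to\mathbb E[\tilde r(\xi)].
$$
For large $H$ we obtain $\mathcal R<1$ for $G=wg$, and $\mathcal R>1$ for $G=-wg$. ∎

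## References

- Bradley, A. and Nakkiran, P. (2024). Classifier-free guidance is a predictor-corrector. arXiv:2408.09000.
- Cao, R., Wu, Y., and Chandramoorthy, N. (2026). On the robustness of distribution support under diffusion guidance. arXiv:2605.07220.
- Chen, H., Xu, X., and Bu, Y. (2026). Information-theoretic classifier-free guidance with adaptive schedule optimization. arXiv:2606.24025.
- Chidambaram, M., Gatmiry, K., Chen, S., Lee, H., and Lu, J. (2024). What does guidance do? A fine-grained analysis in a simple setting. arXiv:2409.13074.
- Gross, L. (1975). Logarithmic Sobolev inequalities. *American Journal of Mathematics*, 97:1061–1083.
- Ho, J., Jain, A., and Abbeel, P. (2020). Denoising diffusion probabilistic models. *NeurIPS*.
- Ho, J. and Salimans, T. (2021). Classifier-free diffusion guidance. *NeurIPS Workshop on Deep Generative Models and Downstream Applications*.
- Huang, C.-W., Lim, J. H., and Courville, A. (2021). A variational perspective on diffusion-based generative models and score matching. *NeurIPS*.
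- Jiang, E. and Ma, Z. (2026). Analytic distribution of classifier-free guidance for schedule design. arXiv:2607.19725.
- Jiao, Y., Chen, Y., and Li, G. (2025). Towards a unified framework for guided diffusion models. arXiv:2512.04985.
- Karatzas, I. and Shreve, S. E. (1991). *Brownian Motion and Stochastic Calculus*, 2nd edition. Springer.
- Karras, T., Aittala, M., Aila, T., and Laine, S. (2022). Elucidating the design space of diffusion-based generative models. *NeurIPS*.
- Kynkäänniemi, T., Aittala, M., Karras, T., Laine, S., Aila, T., and Lehtinen, J. (2024). Applying guidance in a limited interval improves sample and distribution quality in diffusion models. *NeurIPS*.
- Li, G. and Jiao, Y. (2025). Provable efficiency of guidance in diffusion models for general data distribution. *ICML*. arXiv:2505.01382.
- Lieberman, G. M. (1996). *Second Order Parabolic Differential Equations*. World Scientific.
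- Metzer, G., Elad, A., Cohen-Or, D., and Giryes, R. (2026). Perception–alignment tradeoff in CFG based sampling. arXiv:2611.39906.
- Skreta, M. et al. (2025). Feynman–Kac correctors in diffusion: annealing, guidance, and product of experts. *ICML*.
- Song, Y., Sohl-Dickstein, J., Kingma, D. P., Kumar, A., Ermon, S., and Poole, B. (2021). Score-based generative modeling through stochastic differential equations. *ICLR*.
- Takakura, S., Wachi, A., Higuchi, R., Miyaguchi, K., and Suzuki, T. (2026). Steepest guidance: a practical and principled approach to inference-time alignment of flow and diffusion-based models. arXiv:2609.39091.
- Vempala, S. and Wibisono, A. (2019). Rapid convergence of the unadjusted Langevin algorithm: isoperimetry suffices. *NeurIPS*.
- Wang, X. et al. (2024). Analysis of classifier-free guidance weight schedulers. arXiv:2404.13040.
- Wu, Y., Chen, M., Li, Z., Wang, M., and Wei, Y. (2024). Theoretical insights for diffusion guidance: a case study for Gaussian mixture models. arXiv:2403.01639.
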